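# Nearly optimal exchange counts for split equality variational inequality problems with finite families of pseudomonotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a split equality variational inequality problem, two agents hold separate families of mappings and must agree in a common space of dimension $d$. We determine how often they must communicate to reach accuracy $\varepsilon$. The constraint sets are bounded, the mappings are Hölder continuous, and each agent may evaluate its own mappings polynomially many times. Up to logarithmic factors, the optimal number of exchanges for deterministic methods and pseudomonotone mappings in Hilbert spaces is $\min\{\varepsilon^{-1},d\}$. If only the Minty inequality is assumed, it is $\min\{\varepsilon^{-2},d\}$, with or without randomization. For finite-dimensional private spaces and a quantitative form of pseudomonotonicity, which includes monotonicity, the optimal randomized count is $\min\{\varepsilon^{-1},\sqrt d\}$. The lower bounds allow arbitrary messages and arbitrary local computation.

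*2020 Mathematics Subject Classification.* 47J20, 65K15, 68Q11, 90C25.

*Keywords.* split equality problem, variational inequality, pseudomonotone mapping, communication rounds, lower bounds.

## 1. Introduction

The split equality problem of Moudafi [19] asks for points $x\in C$ and $y\in D$ with $Ax=By$. It models two subsystems, such as two players or two parts of a decomposed domain, which interact only through the vectors $Ax$ and $By$. Censor, Gibali and Reich [11] introduced split problems whose components are variational inequalities. Much later work concerns mappings that are pseudomonotone in the sense of Karamardian [16].

Kwelegano, Zegeye and Boikanyo [17] studied split equality problems for non-Lipschitz pseudomonotone mappings. A/Gojjam, Wega and Worku [2] proposed an algorithm for finite families of such mappings, with a strong convergence theorem. Every iteration of that algorithm requires communication between the subsystems, and the theorem does not say how much communication is needed.

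For convex minimization, this question goes back to Tsitsiklis and Luo [22]; see [13] for recent bounds on the number of bits. Lower bounds on the number of rounds were obtained by Arjevani and Shamir [4] and, for saddle problems, by Luo, Rodomanov and Stich [18]. They hold in high dimension, under structural assumptions on the method. Bubeck, Jiang, Lee, Li and Sidford [9] proved a lower bound of nearly $\sqrt d$ rounds in the parallel model, where the queries within a round are nonadaptive.

Motivated by [2], we determine the number of exchanges for split equality variational inequalities, in terms of both the accuracy and the dimension. We first fix the terminology. All Hilbert spaces are real.

**Definition 1.1.** A mapping $T$ from a subset $W$ of a Hilbert space into that space is

i) *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y\in W$;

ii) *pseudomonotone* if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$;

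iii) *$\kappa$-pseudomonotone*, where $\kappa\ge1$, if $\langle Ty,x-y\rangle\le\kappa\max\{\langle Tx,x-y\rangle,0\}$ for all $x,y\in W$.

Monotone mappings are $1$-pseudomonotone, and iii) implies ii). Section 5 gives other examples of iii).

**Definition 1.2.** For $x\in W$ put $\operatorname{gap}_W(T,x)=\sup_{w\in W}\langle Tx,x-w\rangle$, so that $VI(W,T)$ is the set where the gap vanishes. Given sets $C,D$, linear mappings $A,B$ and families $T_i,S_i$ $(1\le i\le m)$, a pair $(x,y)\in C\times D$ is an *$\varepsilon$-solution* if
$$\|Ax-By\|\le\varepsilon,\qquad \operatorname{gap}_C(T_i,x)\le\varepsilon,\qquad \operatorname{gap}_D(S_i,y)\le\varepsilon\quad(1\le i\le m).$$

**Definition 1.3.** In a *protocol*, the first agent knows $C$ and $A$, may evaluate the $T_i$, and outputs $x$. The second knows $D$ and $B$, may evaluate the $S_i$, and outputs $y$. Both know the numerical parameters of the problem class. An *exchange* is a simultaneous pair of messages of arbitrary content. Evaluations may be adaptive, and all other computation is free. Every run uses at most $R$ exchanges and $Q$ evaluations. A randomized protocol must return an $\varepsilon$-solution with probability at least $2/3$ on each instance. Decision rules are assumed measurable.

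Let $d$ be the dimension of the common range space of $A$ and $B$. Suppose that $C,D$ are bounded and the mappings are Hölder continuous. Let $Q$ be a sufficiently large polynomial in the parameters. Theorems 3.4, 3.5, 3.8 and 3.9 give the following optimal values of $R$, up to logarithmic factors.

| Class | Deterministic | Randomized |
|---|---|---|
| Minty inequality only | $\min\{\varepsilon^{-2},d\}$ | $\min\{\varepsilon^{-2},d\}$ |
| Pseudomonotone | $\min\{\varepsilon^{-1},d\}$ | $\varepsilon^{-1}$ when $d\ge\varepsilon^{-2}$ |
| Also $\kappa$-pseudomonotone, with finite-dimensional private spaces | $\min\{\varepsilon^{-1},d\}$ | $\min\{\varepsilon^{-1},\sqrt d\}$ |

In the last row, $Q$ also depends polynomially on $\log\kappa$ and on the private dimensions. The randomized count in the middle row is not determined here when $d<\varepsilon^{-2}$.

The separating half-spaces in [2] come from the Minty inequality $\langle T_ix,x-p\rangle\ge0$ at a solution $p$. The table shows that pseudomonotonicity carries more information than this inequality: in high dimension it reduces the number of exchanges to its square root.

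## 2. Preliminaries

We collect the known results that will be used. By contraposition, a pseudomonotone mapping satisfies
$$\langle Ty,x-y\rangle>0\ \Longrightarrow\ \langle Tx,x-y\rangle>0.\tag{1}$$

A *central cut* intersects a compact convex set with a half-space whose boundary contains the centroid but not the whole set.

**Lemma 2.1** ([15]). *A central cut retains at most the fraction $1-1/e$ of the relative volume. Hence, if $W$ has dimension at most $n$ and $0<\lambda<1$, the set left after more than $3n\log(1/\lambda)$ successive central cuts contains no translate of $\lambda W$.*

**Lemma 2.2** ([20, Section 4.1]). *Let $F:\mathbb R^d\to\mathbb R$ be smooth and strongly convex, with minimizer $\theta^*$. Put $\|h\|_\theta^2=\langle\nabla^2F(\theta)h,h\rangle$, and suppose that $|D^3F(\theta)[h,h,h]|\le2\|h\|_\theta^3$. Let $\lambda(\theta)$ be the corresponding dual norm of $\nabla F(\theta)$.*

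i) *If $\lambda=\lambda(\theta)<1$, then $\|\theta-\theta^*\|_\theta\le\lambda/(1-\lambda)$, and the Newton iterate $\theta^+$ satisfies $\lambda(\theta^+)\le\lambda^2/(1-\lambda)^2$.*

ii) *If $r=\|\theta'-\theta\|_\theta<1$, then $\nabla^2F(\theta')\succeq(1-r)^2\nabla^2F(\theta)$.*

**Lemma 2.3.**  *Let $U:\mathbb R^d\to\mathbb R$ be $1$-strongly convex with Lipschitz gradient, and let $Z$ have density proportional to $e^{-U}$.*

i) *Integration by parts gives $\mathbb E\langle\nabla U(Z),Z-z\rangle=d$ for every $z$.*

ii) ([7]) *$\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$ for every polynomial $f$. In particular, $\operatorname{Cov}Z\preceq I$.*

iii) ([8]) *Every variable $X=\langle h,Z-\mathbb EZ\rangle$ satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$.*

**Lemma 2.4** ([6]). *Let $u_1,\dots,u_N$ be a uniformly random orthonormal system in $\mathbb R^d$, with $N\le d/2$. Put $E_t=\operatorname{span}(u_1,\dots,u_t)^\perp$. Suppose that $w\in E_t$ depends only on $u_1,\dots,u_t$ and on independent randomness. Then, for fixed coefficients $\xi=(\xi_j)_{j>t}$,*
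$$\mathbb P\Big(\Big|\sum_{j>t}\xi_j\langle w,u_j\rangle\Big|>\lambda\|w\|\|\xi\|\Big)\le2e^{-d\lambda^2/4}.$$

This is the spherical cap estimate, applied conditionally on $u_1,\dots,u_t$.

## 3. Main results

Fix $0<\varepsilon\le1/2$. We write $\mathbb B(x,r)$ for a closed ball.

**Assumption 1.**

- **A1.** $C\subset H_1$ and $D\subset H_2$ are nonempty closed convex subsets of the unit balls. The linear mappings $A:H_1\to H_3$ and $B:H_2\to H_3$ have norm at most $1$, and $d=\dim H_3\le\infty$. The $T_i$ and $S_i$ are defined on $\mathbb B(0,5/4)$, are bounded by $1$, and have a nondecreasing modulus of continuity $\omega$ with $\omega(0+)=0$.
- **A2.** There is $(p,q)\in C\times D$ with $Ap=Bq$ such that $\langle T_ix,x-p\rangle\ge0$ on $C$ and $\langle S_iy,y-q\rangle\ge0$ on $D$, for all $i$.
- **A3.** All $T_i$ and $S_i$ are pseudomonotone on $\mathbb B(0,5/4)$.
- **A4.** We have $d<\infty$ and $\dim H_1,\dim H_2\le n<\infty$. The $T_i$ and $S_i$ are $\kappa$-pseudomonotone on $C$ and $D$, respectively.

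Under A3, condition A2 says exactly that the problem has a solution. Weak continuity is never assumed. The *Hölder case* means $\omega(s)=Ls^\nu$ with fixed $L\ge2$ and $0<\nu\le1$. Local procedures are described for the first agent, and the second agent acts in the same way.

### 3.1. Local tests

For $0<\gamma\le1$, choose $\tau\in(0,1]$ with $\omega(2\tau)\le\gamma/4$ and put $\beta(\gamma)=\tau\gamma/2$. In the Hölder case we take $\tau$ maximal, so $1/\beta(\gamma)$ is polynomial in $1/\gamma$. Write $\beta=\beta(\varepsilon)$.

**Lemma 3.1.** *Assume A1. Let $W\subset C$ be closed and convex, let $x\in W$, and suppose that $\operatorname{gap}_W(T_i,x)>\gamma$. Then from $T_ix$ one can compute $y\in W$ with $\langle T_iy,x-y\rangle>\beta(\gamma)$.*

*Proof.* Choose $w\in W$ with $\langle T_ix,x-w\rangle>\gamma$, and put $y=x+\tau(w-x)$. Then
$$\langle T_iy,x-y\rangle=\tau\langle T_iy,x-w\rangle>\tau(\gamma-2\omega(2\tau))\ge\beta(\gamma).\qquad\square$$

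Call $x\in C$ *good* if $\operatorname{gap}_C(T_i,x)\le\varepsilon$ for all $i$. The good points need not form a convex set. However, the sets
$$M_i(\delta)=\{x\in C:\langle T_iy,x-y\rangle\le\delta\text{ for all }y\in C\},\qquad M=\bigcap_iM_i(\beta)$$
are closed and convex, and they contain $p$. By Lemma 3.1, every point of $M$ is good.

To *reject* $x\in C$ means to produce a closed convex set that contains $p$ and has distance at least $\beta/8$ from $x$. Fix $\rho\in(0,\beta/4]$ with $3\omega(\rho)\le\beta/4$, again maximal in the Hölder case.

Part ii) of the next lemma allows approximate solutions to be averaged. Its proof uses local averages in the spirit of Goldstein [14] and the regret estimate of Zinkevich [24].

**Lemma 3.2.** *Assume A1 and A2, and let $x\in C$.*

i) *With at most $2m$ evaluations, the agent can reject $x$ or certify that $x$ is good.*

ii) *If A3 holds, then with at most $m\lceil16/\rho^2\rceil$ evaluations it can reject $x$ or certify that $x\in M$.*

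*Proof.* i) If some gap exceeds $\varepsilon$, take $y$ from Lemma 3.1. The set $\{u\in C:\langle T_iy,u-y\rangle\le0\}$ rejects $x$.

ii) We treat each $T=T_i$ separately. Put $r=\beta/4$, $W=C\cap\mathbb B(x,r)$ and $k=\lceil16/\rho^2\rceil$. Starting from $x_1=x$, compute
$$g_l=Tx_l/\|Tx_l\|,\qquad x_{l+1}=P_W\big(x_l-rg_l/\sqrt k\big),$$
where $g_l=0$ if $Tx_l=0$. Define the affine function $\ell(u)=k^{-1}\sum_{l=1}^k\langle g_l,u-x_l\rangle$. For $u\in W$,
$$\|x_{l+1}-u\|^2\le\|x_l-u\|^2+\frac{2r}{\sqrt k}\langle g_l,u-x_l\rangle+\frac{r^2}k.$$
Summing over $l$ gives
$$\ell(u)\ge-r/\sqrt k\ge-r\rho/4\qquad(u\in W).\tag{2}$$

By A2, the set $\{u\in C:\ell(u)\le0\}$ contains $p$. If its distance from $x$ is at least $r/2$, it rejects $x$. Otherwise it contains a point $u$ with $\|u-x\|<r/2$. We claim that then $x\in M_i(\beta)$.

Suppose instead that $\langle Ty,x-y\rangle>\beta$ for some $y\in C$. For every $y'\in\mathbb B(y,\rho)$ and every $l$,
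$$\langle Ty',x_l-y'\rangle>\beta-r-\rho-3\omega(\rho)>0.$$
By (1), $\langle Tx_l,x_l-y'\rangle>0$. Thus $g_l$ is a unit vector, and the choice $y'=y+\rho g_l$ gives $\langle g_l,y-x_l\rangle<-\rho$. Hence $\ell(y)<-\rho$. The point $u'=u+(r/4)(y-u)$ lies in $W$ and satisfies $\ell(u')<-r\rho/4$. This contradicts (2). $\square$

**Lemma 3.3.** *Let $\psi$ be a known differentiable $1$-strongly convex function with oscillation $\Delta<\infty$ on $C$. With at most $1+128\Delta/\beta^2$ applications of either test in Lemma 3.2, the agent finds a certified point $x$ such that*
$$\langle\nabla\psi(x),p-x\rangle\ge0.\tag{3}$$

*Proof.* Start from $O_0=C$ and test $x_k=\operatorname{argmin}_{O_k}\psi$. If $x_k$ is rejected, let $O_{k+1}$ be the intersection of $O_k$ with the rejecting set. Strong convexity gives
$$\psi(x_{k+1})-\psi(x_k)\ge\tfrac12\|x_{k+1}-x_k\|^2\ge\beta^2/128,$$
which bounds the number of tests. Since $p\in O_k$, the last point satisfies (3). $\square$

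For $\psi=\frac12\|\cdot-w\|^2$, denote the output by $\Pi_1(w)$, or by $\Pi_2(w)$ for the second agent. On $H_1\times H_2$, put $\Pi=(\Pi_1,\Pi_2)$, $u^*=(p,q)$ and $G(x,y)=Ax-By$. Then $\|G\|^2\le2$, $\|u^*\|^2\le2$ and $Gu^*=0$.

### 3.2. Deterministic protocols

**Theorem 3.4.** *Under A1 and A2, a deterministic protocol finds an $\varepsilon$-solution with at most*
$$1+\min\{4\varepsilon^{-2},\,3d\log(8/\varepsilon)\}$$
*exchanges. Each message is one vector of $H_3$. In the Hölder case, $Q$ is polynomial in $m$ and $1/\varepsilon$.*

*Proof.* We use test i). For the first bound, put $u_0=\Pi(0)$ and $u_{k+1}=\Pi(u_k-\frac12G^*Gu_k)$. Each step takes one exchange. By (3),
$$\|u_{k+1}-u^*\|^2\le\|u_k-\tfrac12G^*Gu_k-u^*\|^2\le\|u_k-u^*\|^2-\tfrac12\|Gu_k\|^2.$$
Thus $\|Gu_k\|>\varepsilon$ for at most $4\varepsilon^{-2}$ indices.

For the second bound, the agents maintain a common convex body in $H_3$, initially $\mathbb B(0,2)$. Let $z$ be its centroid. The first agent applies Lemma 3.3 to
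$$\psi(x)=\tfrac12\|x\|^2+8\varepsilon^{-2}\|Ax-z\|^2.$$
The second does likewise, and they exchange $Ax$ and $By$. They stop if both vectors are within $\varepsilon/2$ of $z$.

Otherwise, say $a=Ax-z$ has norm greater than $\varepsilon/2$. By (3),
$$\langle a,Ap-z\rangle\ge\|a\|^2-\varepsilon^2/8\ge\|a\|^2/2.$$
The central cut $\{z':\langle a,z'-z\rangle\ge0\}$ therefore retains $\mathbb B(Ap,\varepsilon/4)$. Lemma 2.1 applies with $\lambda=\varepsilon/8$.

We run the protocol with the smaller bound. Lemmas 3.2 and 3.3 give the estimate for $Q$. $\square$

With test ii), we can use the accelerated scheme of Auslender and Teboulle [5].

**Algorithm 1.** Set $u_0=v_0=0\in H_1\times H_2$ and $\alpha_k=2/(k+2)$.

**Step 1.** Put $w_k=(1-\alpha_k)u_k+\alpha_kv_k$, and obtain $Gw_k$ by one exchange.

**Step 2.** Using test ii), compute $v_{k+1}=\Pi\big(v_k-G^*Gw_k/(2\alpha_k)\big)$.

**Step 3.** Put $u_{k+1}=(1-\alpha_k)u_k+\alpha_kv_{k+1}$, increase $k$, and return to Step 1.

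**Theorem 3.5.** *Under A1–A3, Algorithm 1 yields an $\varepsilon$-solution after $N=\lfloor4/\varepsilon\rfloor$ exchanges, with $N$ applications of each of $A,A^*,B,B^*$. In the Hölder case, $Q$ is polynomial in $m$ and $1/\varepsilon$.*

*Proof.* Since $\alpha_0=1$, the point $u_N$ is a convex combination of $v_1,\dots,v_N$. Its first component lies in $M$ and is therefore good. The same holds for its second component.

Let $f(u)=\frac12\|Gu\|^2$, and let $\ell_k\le f$ be its linearization at $w_k$. Since $\|G\|^2\le2$,
$$f(u_{k+1})\le(1-\alpha_k)f(u_k)+\alpha_k\ell_k(v_{k+1})+\alpha_k^2\|v_{k+1}-v_k\|^2.$$
From (3) and $\ell_k(u^*)\le0$ we obtain
$$\ell_k(v_{k+1})\le\alpha_k\big(\|v_k-u^*\|^2-\|v_{k+1}-u^*\|^2-\|v_{k+1}-v_k\|^2\big).$$
Consequently,
$$\frac{f(u_{k+1})}{\alpha_k^2}+\|v_{k+1}-u^*\|^2\le\frac{1-\alpha_k}{\alpha_k^2}f(u_k)+\|v_k-u^*\|^2.$$
For $k\ge1$ we have $(1-\alpha_k)/\alpha_k^2\le\alpha_{k-1}^{-2}$. Induction gives $f(u_N)\le2\alpha_{N-1}^2$, that is, $\|Gu_N\|\le4/(N+1)\le\varepsilon$.

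The oscillation in Lemma 3.3 is $O(k+1)$ at step $k$, which gives the estimate for $Q$. $\square$

### 3.3. A randomized protocol

The procedure $\Pi_1$ need not approximate the projection onto any one convex set. Under A4, averaging over a nested sequence of sets gives access to a single convex function. Step 1 of the following proof combines cutting planes with an extragradient step, an idea used by Anagnostides, Farina, Sandholm and Zhang [3].

**Lemma 3.6.** *Assume A1, A2 and A4, and let $J\ge1$ be an integer. There are a nonempty compact convex set $X\subset A(C)$ and a convex function $V$ on $H_3$, with $1$-Lipschitz gradient, such that*
$$V(Ap)=0,\qquad\|\nabla V(0)\|\le1,\qquad\operatorname{dist}(z,X)^2\le2V(z).$$
*For every $z$, the agent can compute without communication a vector $g(z)$ and a good point $x(z)$ with*
$$\|g(z)-\nabla V(z)\|\le\frac{3(1+\|z\|)}{\sqrt J},\qquad\|Ax(z)-z\|^2\le\operatorname{dist}(z,X)^2+\frac{4(1+\|z\|)}J.\tag{4}$$
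*In the Hölder case, the number of evaluations is polynomial in $m,n,J,\log(1/\varepsilon)$ and $\log\kappa$.*

*Proof.* Put $s_0=\delta_0=\beta/2$, $s_{j+1}=s_j/2$ and $\delta_{j+1}=\delta_js_j/(16\kappa)$. Define
$$K_j=\{x\in C:\operatorname{dist}(x,M_i(\delta_j))\le s_j\text{ for all }i\}.$$
These compact convex sets decrease with $j$ and contain $p$. Since $\|T_i\|\le1$, we have $K_0\subset M$.

*Step 1: solving one variational inequality.* Let $W\subset C$ be nonempty, compact and convex. We find $y\in W$ with $\operatorname{gap}_W(T_i,y)\le\gamma$.

By continuity, there is $p_W\in VI(W,T_i)$. Start from $W$, and let $x$ be the centroid of the current set. If its gap exceeds $\gamma$, take $y'$ from Lemma 3.1 and cut with $\{u:\langle T_iy',u-x\rangle\le0\}$. Pseudomonotonicity gives $\langle T_iy',p_W-x\rangle<-\beta(\gamma)$. The cut therefore retains $p_W+\frac12\beta(\gamma)(W-p_W)$. By Lemma 2.1, the process stops after $O(n\log(2/\beta(\gamma)))$ evaluations.

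*Step 2: given $x\in C$, we certify that $x\in K_j$ or strictly separate $x$ from $K_{j+1}$.* For each $i$, apply Step 1 with $W=C\cap\mathbb B(x,s_j)$ and $\gamma=\delta_{j+1}$, obtaining a point $y$. If $\operatorname{gap}_C(T_i,y)\le\delta_j/\kappa$, then $y\in M_i(\delta_j)$ by A4. If this happens for every $i$, then $x\in K_j$.

Otherwise, $\langle T_iy,y-w\rangle>\delta_j/\kappa$ for some $i$ and some $w\in C$. For $u\in C\cap\mathbb B(x,s_{j+1})$, the point $u+(s_j/4)(w-u)$ lies in $W$. Therefore
$$(1-s_j/4)\langle T_iy,u-y\rangle>\frac{s_j\delta_j}{4\kappa}-\delta_{j+1}=3\delta_{j+1}.$$
So the known compact convex set $\{u\in C:\langle T_iy,u-y\rangle\le\delta_{j+1}\}$ has distance greater than $s_{j+1}$ from $x$. It contains $M_i(\delta_{j+1})$. Its closed $s_{j+1}$-neighbourhood thus contains $K_{j+1}$ and misses $x$, which gives the separating hyperplane.

*Step 3: approximate projection.* Fix $z$ and put
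$$f(x)=\|Ax-z\|^2,\qquad d_j(z)=\operatorname{dist}(z,AK_j),\qquad\Delta=4(1+\|z\|).$$
The oscillation of $f$ on $C$ is at most $\Delta$. We find $x_j\in K_j$ with
$$f(x_j)\le d_{j+1}(z)^2+\Delta/J.\tag{5}$$

Start from $C$ and apply Step 2 to successive centroids $x$. If $x$ is separated, cut through $x$ parallel to the separating hyperplane. If $x$ is certified, record it and cut with $\{u:\langle\nabla f(x),u-x\rangle\le0\}$. Should this last functional be constant on $C$, then $x$ minimizes $f$ on $C$ and we stop.

The set $K_{j+1}$ contains $C'=p+\frac12s_{j+1}(C-p)$. If $x^\circ$ minimizes $f$ on $K_{j+1}$, then $K_{j+1}$ also contains $x^\circ+J^{-1}(C'-x^\circ)$, and on this set $f\le d_{j+1}(z)^2+\Delta/J$. By Lemma 2.1, one of its points is removed within $O(n\log(2J/s_{j+1}))$ cuts. Only a gradient cut can remove it. By convexity of $f$, the best recorded point satisfies (5).

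*Step 4: averaging.* Put $X=AK_1$, $x(z)=x_0$ and
$$V(z)=\frac1{2J}\sum_{j=1}^Jd_j(z)^2,\qquad g(z)=z-\frac1J\sum_{j=1}^JAx_j.$$
Then $\nabla V(z)=z-J^{-1}\sum_jP_{AK_j}z$. The stated properties of $V$ follow, and (5) with $j=0$ is the second inequality in (4). Since $Ax_j\in AK_j$, the projection inequality and (5) give
$$\|Ax_j-P_{AK_j}z\|^2\le f(x_j)-d_j(z)^2\le d_{j+1}(z)^2-d_j(z)^2+\Delta/J.$$
The right-hand sides telescope to a sum of at most $2\Delta$. Hence $\|g(z)-\nabla V(z)\|^2\le2\Delta/J$, which implies the first inequality in (4).

Finally, $\log(1/\delta_{J+1})=O(J^2+J\log(\kappa/\beta))$. This gives the evaluation count. $\square$

Let $V_1,X_1$ and $V_2,X_2$ belong to the two agents. The integer $J$ will be fixed as a polynomial in $d$ and $1/\varepsilon$. Put $\zeta=\varepsilon/20$, $\Gamma=3d/\zeta^2$ and
$$\Lambda_a(\theta)=\log\int_{H_3}\exp\big(\langle\theta,z\rangle-\tfrac12\|z\|^2-\Gamma V_a(z)\big)\,dz\qquad(a=1,2).$$
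Let $\pi_{a,\theta}$ be the corresponding probability measure, and define
$$F_t(\theta)=\Lambda_1(\theta)+\Lambda_2(-\theta)+\frac{\|\theta\|^2}{2t}.$$
The use of these functions for path following comes from the entropic barrier of Bubeck and Eldan [8] and from Abernethy and Hazan [1].

Write $\mu_1,\Sigma_1$ for the mean and covariance of $\pi_{1,\theta}$, and $\mu_2,\Sigma_2$ for those of $\pi_{2,-\theta}$. Then
$$\nabla F_t=\mu_1-\mu_2+\theta/t,\qquad I/t\preceq\nabla^2F_t=\Sigma_1+\Sigma_2+I/t\preceq(2+1/t)I.\tag{6}$$
The next lemma uses the standard coupling argument for Langevin sampling with inexact gradients [12].

**Lemma 3.7.** *Let $\|\theta\|\le2\sqrt{d\Gamma}$ and $0<\iota<1$. If $J$ exceeds a suitable polynomial in $d,1/\varepsilon,1/\iota$, then agent $a$ can estimate the mean and covariance of $\pi_{a,\theta}$ within $\iota$, with probability at least $1-\iota$. It uses polynomially many values of $g$, and the covariance estimate is positive semidefinite.*

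*Proof.* The potential $U(z)=\frac12\|z\|^2+\Gamma V_a(z)-\langle\theta,z\rangle$ is $1$-strongly convex. Its gradient has Lipschitz constant $b=\Gamma+1$, and its minimizer $z_0$ has norm at most $\Gamma+\|\theta\|$.

Let $Y_s$ be the stationary solution of $dY_s=-\nabla U(Y_s)\,ds+\sqrt2\,dW_s$, where $W$ is a Brownian motion. Lemma 2.3 i) gives $\mathbb E\|Y_s-z_0\|^2\le d$. Hence
$$\|Y_s\|_{L^2}\le\sigma:=\Gamma+\|\theta\|+\sqrt d,\qquad\|\nabla U(Y_s)\|_{L^2}\le b\sqrt d.$$
For $0\le s\le h\le b^{-2}$, it follows that $\|Y_s-Y_0\|_{L^2}\le3\sqrt{hd}$.

The agent runs
$$Z_0=0,\qquad Z_{k+1}=Z_k-h\big(Z_k+\Gamma g(Z_k)-\theta\big)+\sqrt2\,(W_{(k+1)h}-W_{kh}).$$
Put $e_k=\|Z_k-Y_{kh}\|_{L^2}$. The mapping $I-h\nabla U$ is $(1-h)$-Lipschitz, so (4) gives
$$e_{k+1}\le(1-h)e_k+3h\Gamma J^{-1/2}(1+\sigma+e_k)+3hb\sqrt{hd}.$$
For $J\ge36\Gamma^2$, this implies
$$e_k\le\sigma\exp(-hk/2)+6\Gamma(1+\sigma)J^{-1/2}+6b\sqrt{hd}.$$
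Thus polynomial choices of $J$, $1/h$ and $k$ make $e_k$ smaller than any prescribed inverse polynomial.

Take the empirical mean and covariance of independent copies of $Z_k$. Each copy is coupled to an exact sample $Y$, with
$$\mathbb E\|Z_k-Y\|\le e_k,\qquad\mathbb E\|Z_kZ_k^{\mathsf T}-YY^{\mathsf T}\|\le e_k(2\sigma+e_k).$$
By Lemma 2.3 ii), the entries of $Y$ and $YY^{\mathsf T}$ have variance at most $4\sigma^2$. Chebyshev's inequality for the exact samples and Markov's inequality for the coupling errors complete the proof. $\square$

**Algorithm 2.** Set $\theta=0$ and $t=1/6400$.

**Step 1.** Replace $t$ by $\min\{\Gamma,\,t(1+1/(100\sqrt d))\}$.

**Step 2.** Estimate and exchange $(\mu_1,\Sigma_1)$ and $(\mu_2,\Sigma_2)$. Make one Newton step for $F_t$, using these estimates in (6). If $t<\Gamma$, return to Step 1.

**Step 3.** Make $1+\lceil\log(1/\varepsilon)\rceil$ further such Newton steps with $t=\Gamma$.

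**Step 4.** Compute estimates $\hat\mu_1,\hat\mu_2$ of the final means. Output the good points $x(\hat\mu_1)$ and $y(\hat\mu_2)$ of Lemma 3.6.

**Theorem 3.8.** *Under A1, A2 and A4, Algorithm 2 returns an $\varepsilon$-solution with probability at least $2/3$ after $O(\sqrt d\log(d/\varepsilon))$ exchanges. Each message consists of a vector and a $d\times d$ matrix. In the Hölder case, $Q$ is polynomial in $m,n,d,1/\varepsilon$ and $\log\kappa$.*

*Proof.* The number of exchanges follows from the schedule. By Lemma 2.3 iii), Lemma 2.2 applies to $F_t$. Denote its Newton decrement by $\lambda_t$.

Put $z^*=Ap=Bq$. For every $z$,
$$\langle\nabla V_a(z),z-z^*\rangle\ge V_a(z),\qquad\langle z,z-z^*\rangle\ge-\tfrac14.$$
Apply Lemma 2.3 i) at $z^*$ to both measures and add the results. Jensen's inequality gives, for every $\theta$,
$$\Gamma\big(V_1(\mu_1)+V_2(\mu_2)\big)+\|\theta\|^2/t\le3d+\langle\theta,\nabla F_t(\theta)\rangle.\tag{7}$$
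In particular, the minimizer of $F_t$ has norm at most $\sqrt{3dt}$.

We prove by induction that $\lambda_t(\theta)\le1/20$ whenever Step 1 begins. At $\theta=0$, inequality (7) gives $V_a(\mu_a)\le\zeta^2$, so $\|\mu_a\|\le2$. Hence initially $\lambda_t(0)\le4\sqrt t=1/20$.

Suppose that $\lambda_t(\theta)\le1/20$. Lemma 2.2 i) and (6) give
$$\|\theta\|\le(\sqrt{3d}+1/19)\sqrt t\le2\sqrt{d\Gamma},$$
so Lemma 3.7 is applicable. For $t'=(1+\delta)t$ with $0\le\delta\le1/(100\sqrt d)$, we have
$$\nabla F_{t'}=\nabla F_t-\delta\theta/t',\qquad\nabla^2F_{t'}\succeq\nabla^2F_t/(1+\delta).$$
Consequently,
$$\lambda_{t'}(\theta)\le\sqrt{1+\delta}\,\lambda_t(\theta)+\delta\|\theta\|/\sqrt{t'}<1/10.$$

An exact Newton step takes a decrement $\lambda\le1/10$ to at most $2\lambda^2$. Throughout the algorithm, the Hessians lie between $I/\Gamma$ and $6402I$, and their estimates are at least $I/\Gamma$. Estimation errors of size $\iota$ therefore move the Newton iterate by $O(\Gamma^2\iota)$. By Lemma 2.2 ii), for small $\iota$ this increases the new decrement by $O(\Gamma^{5/2}\iota)$.

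Choose $\iota\le\zeta$ inverse polynomial in $d$ and $1/\varepsilon$, so small that this increase is at most $\zeta/4$ and the total failure probability is at most $1/3$. Fix $J\ge6/\zeta^2$ as required by Lemma 3.7. When all estimates succeed, every Newton step satisfies
$$\lambda^+\le2\lambda^2+\zeta/4\le1/20.$$
This proves the induction. It also shows that $\lambda_\Gamma\le\zeta/2$ after Step 3. By (6), we then have $\|\nabla F_\Gamma\|\le\zeta$.

At the final point, (7) gives $\|\theta\|/\Gamma\le2\zeta$ and $V_1(\mu_1)+V_2(\mu_2)\le5\zeta^2/4$. Therefore
$$\|\mu_1-\mu_2\|\le3\zeta,\qquad\operatorname{dist}(\hat\mu_a,X_a)\le2.6\,\zeta,\qquad\|\hat\mu_a\|\le2.$$
By (4), the outputs satisfy $\|Ax-\hat\mu_1\|\le3\zeta$ and $\|By-\hat\mu_2\|\le3\zeta$. Thus $\|Ax-By\|\le11\zeta<\varepsilon$, and both outputs are good. Lemmas 3.6 and 3.7 give the estimate for $Q$. $\square$

### 3.4. Lower bounds

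**Theorem 3.9.** *There is an absolute constant $c>0$ with the following property. Let $Q\ge1$ and $d_*=d/\log(2dQ)$. Consider instances satisfying A1 and A2 in which $H_1=H_2=H_3=\mathbb R^d$, $A=B=I$, $m=1$, the sets $C,D$ are the unit ball, and both mappings are $1$-Lipschitz.*

a) *A randomized protocol for all such instances needs $R\ge c\min\{\varepsilon^{-2},d_*\}-3$.*

b) *A deterministic protocol for all such instances with monotone mappings needs $R\ge c\min\{\varepsilon^{-1},d_*\}-3$.*

c) *A randomized protocol for all such instances with monotone mappings needs $R\ge c\min\{\varepsilon^{-1},\sqrt{d_*}\}-3$.*

Splitting a chain into odd and even links and hiding its directions at random are standard devices [4, 23]. The gates in a) resemble those in [10]. The balls in c) play the role of the wall function in [9]. Decreasing radii are also used by Pokutta [21] to control the order in which directions are revealed.

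*Proof.* We begin with a simulation common to all three parts. Let $N$ be the integer part of $c$ times the relevant minimum, and suppose that $R\le N-3$. Choose $u_1,\dots,u_N$ as in Lemma 2.4, and put $c_t=u_1+\dots+u_t$.

The exchanges divide a run into phases $k=1,\dots,R+1$. In phase $k$, the *level* of the first agent is the odd member of $\{k,k+1\}$. The level of the second agent is the even member. All levels are less than $N$. We regard the two outputs as two additional queries.

We shall run the protocol on simulated answers. At level $t$, these depend only on $u_1,\dots,u_t$ and on that agent's queries so far. By induction, every query at level $t$ depends only on $u_1,\dots,u_t$ and on the protocol's randomness. Lemma 2.4 is therefore available at every query.

In all the instances, $\|p\|\le1/2$. By A2,
$$\operatorname{gap}_C(T,x)=\langle Tx,x\rangle+\|Tx\|\ge\langle Tx,p\rangle+\|Tx\|\ge\|Tx\|/2.\tag{8}$$

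*Proof of a).* Let $h=1/(8\sqrt N)$. Write $x_j=\langle x,u_j\rangle$ and $x_0=4h$. Define
$$f_j(x)=\min\{(x_{j-1}-h)_+,\,(3h-x_j)_+,\,h\},$$
$$Tx=-\sum_{j\text{ odd}}f_j(x)u_j,\qquad Sx=-\sum_{j\text{ even}}f_j(x)u_j.$$
Terms of equal parity depend on disjoint pairs of coordinates, so $T$ and $S$ are $1$-Lipschitz. They are bounded by $1/8$. Condition A2 holds with $p=q=4hc_N$, because $f_j(x)(4h-x_j)\ge0$.

At level $t$, simulate the answer by keeping only the terms with $j\le t$. This is the true answer whenever $|x_j|\le h$ for all $j>t$. By Lemma 2.4, the probability that this condition fails at some query is at most
$$2(Q+2)N\exp(-d/(1024N)).$$
For small $c$, this is at most $1/4$.

If the condition never fails, the true run equals the simulated one, and the output $x$ has $x_N\le h$. At the first index $j$ with $x_j<2h$, we have $f_j(x)=h$. Hence $\max\{\|Tx\|,\|Sx\|\}\ge h$. For an $\varepsilon$-solution, (8) and the Lipschitz property bound this maximum by $3\varepsilon$. But $3\varepsilon<h$ for small $c$. Thus, for some fixed system $(u_j)$, the protocol succeeds with probability at most $1/4$.

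*Reduction for b) and c).* Put $\varphi=\sum_{j=1}^N(-1)^{j+1}u_j$. Then $\langle\varphi,c_t\rangle$ equals $1$ for odd $t$ and $0$ for even $t$. We shall construct compact convex sets $K,K'\subset\mathbb B(0,2\sqrt N)$, both containing $c_N$, such that
$$\langle\varphi,P_Kx\rangle\ge3/4,\qquad\langle\varphi,P_{K'}y\rangle\le1/4\tag{9}$$
at all queries $x$ of the first agent and $y$ of the second. Here queries are expressed in coordinates enlarged by the factor $4\sqrt N$.

In the original coordinates, the sets lie in $\mathbb B(0,1/2)$. There we take $T=(I-P_K)/3$ and $S=(I-P_{K'})/3$. These mappings are monotone and satisfy A1 and A2, and evaluating them is equivalent to projecting.

By (9), the projections of the two outputs are at distance at least $1/(8N)$ in the original coordinates. By (8), the components of an $\varepsilon$-solution are within $6\varepsilon$ of their respective sets. Success would therefore imply $13\varepsilon\ge1/(8N)$, which is false for small $c$. It remains to arrange (9). We describe $K$; the construction of $K'$ uses the even levels.

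*Proof of b).* Maintain a finite set $Y$, initially empty, and a polyhedron $O$, initially $\mathbb R^d$. At a query $x$ of level $t$, stop the simulation if $c_t\notin O$. Otherwise put
$$Z=O\cap\{c_t+w:w\in E_t,\ \|w\|\le1\}.$$
Answer with the projection $\bar x$ of $x$ onto $\operatorname{conv}(Y\cup Z)$. Since $Z$ is convex, there is $z\in Z$ with $\bar x\in\operatorname{conv}(Y\cup\{z\})$. Add the lexicographically first such $z$ to $Y$.

Now consider the convex set
$$\mathcal S=\{w\in E_t:c_t+w\in O,\ \langle x-\bar x,c_t+w-\bar x\rangle>0\}.$$
By the projection inequality, it misses the unit ball. If it is nonempty, let $v\in E_t$ be the normalized point of least norm in its closure. Then $\langle v,w\rangle\ge1$ on $\mathcal S$. This inequality is strict: since $c_t\in O$, the relation $w\in\mathcal S$ implies $\lambda w\in\mathcal S$ for $\lambda<1$ close to $1$.

When $v$ is defined, intersect $O$ with $\{z':\langle v,z'\rangle\le1\}$. As $\langle v,c_t\rangle=0$, in either case we now have
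$$\langle x-\bar x,z'-\bar x\rangle\le0\qquad\text{for all }z'\in O\cap(c_t+E_t).\tag{10}$$

We require that at every query
$$|\langle\varphi,z-c_t\rangle|\le1/4,\qquad|\langle v,c_s\rangle|\le1\quad(t<s\le N).$$
By Lemma 2.4, the probability of a violation is at most $2(Q+2)(N+1)\exp(-d/(64N))$. This is less than $1$ for small $c$. Fix a system $(u_j)$ with no violation. Then the simulation never stops early, and $c_N$ remains in $O$.

Let $K=\operatorname{conv}(Y\cup\{c_N\})$, with the final set $Y$. Consider any query $x$ of level $t$ and its answer $\bar x\in K$. The inequality $\langle x-\bar x,z'-\bar x\rangle\le0$ holds for the points $z'$ added up to that query, by the definition of $\bar x$. It holds for all later points and for $c_N$ by (10). Hence $\bar x=P_Kx$.

So the simulated run is a true run of the deterministic protocol. All answers lie in $\operatorname{conv}Y$, which gives (9).

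*Proof of c).* Put $\eta=1/(2N)$, $\rho_s=\eta(N-s)$ and
$$D_s=\{w\in E_s:\|w\|\le\rho_s,\ |\langle w,u_j\rangle|\le\eta\rho_s\text{ for }s<j\le N\}.$$
Thus $D_N=\{0\}$, and $|\langle\varphi,w\rangle|\le N\eta\rho_s\le1/4$ on $D_s$. Let $K$ be the convex hull of $c_N$ and the sets $c_s+D_s$ with $s<N$ odd.

For odd $t<N$ and $s\le t$, define $D_s^t$ as $D_s$, but impose the coordinate constraints only for $j\le t$. Let $K^t$ be the convex hull of the sets $c_s+D_s^t$ with $s\le t$ odd. It depends only on $u_1,\dots,u_t$. At level $t$, simulate the answer by $\bar x=P_{K^t}x$.

Let $x'$ be the component of $x$ in $E_t$, and suppose that
$$|\langle x',u_j\rangle|\le\eta\|x'\|\qquad(j>t).\tag{11}$$
We show that $\bar x=P_Kx$ and that (9) holds.

The orthogonal projection $P$ onto $\operatorname{span}(u_1,\dots,u_t,x)$ fixes $x$ and maps each $c_s+D_s^t$ into itself. Hence $P\bar x=\bar x$. So $\bar x$ is a convex combination of points $c_s+Pw_s$, with $w_s\in D_s^t$ and $s\le t$ odd. The component of $Pw_s$ in $E_t$ is a multiple of $x'$ of norm at most $\rho_s$. By (11), $Pw_s\in D_s$. Therefore $\bar x\in K$ and $\langle\varphi,\bar x\rangle\ge3/4$.

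Put $a=x-\bar x$. Its component $a'$ in $E_t$ is also a multiple of $x'$. For $s>t$ and $w\in D_s$, condition (11) gives
$$\langle a,c_s+w\rangle\le\langle a,c_t\rangle+\big(\eta(s-t)+\rho_s\big)\|a'\|=\langle a,c_t\rangle+\rho_t\|a'\|\le\langle a,\bar x\rangle.$$
The last inequality holds because $D_t^t$ is the whole ball of radius $\rho_t$ in $E_t$. The remaining generators of $K$ lie in $K^t$. Hence $\bar x=P_Kx$.

By Lemma 2.4, the probability that (11) fails at some query is at most
$$2(Q+2)N\exp(-d/(16N^2)).$$
For small $c$, this is at most $1/4$. As in a), some fixed instance has success probability at most $1/4$. $\square$

For polynomial $Q$, the quantity $d_*$ differs from $d$ by a logarithmic factor. The instances in b) and c) satisfy A3, and they satisfy A4 with $\kappa=1$ and $n=d$. This proves the table in Section 1, where the last row allows $n\ge d$.

If $H_3$ is infinite-dimensional, we may embed $\mathbb R^{d'}$ in it for arbitrarily large $d'$. The optimal counts are then $\Theta(\varepsilon^{-2})$ under A1–A2 and $\Theta(\varepsilon^{-1})$ under A1–A3, in the Hölder case and with no logarithmic loss.

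## 4. Application

### 4.1. Split variational inequality problem

Taking $H_2=H_3$ and $B=I$ gives the problem of [11] for finite families. The instances in Theorem 3.9 have this form.

**Corollary 4.1.** *Assume A1–A3 in the Hölder case, with $H_2=H_3$ and $B=I$, and allow polynomially many evaluations. Up to logarithmic factors, the optimal deterministic number of exchanges is $\min\{\varepsilon^{-1},\dim H_2\}$. If A4 also holds, the optimal randomized number is $\min\{\varepsilon^{-1},\sqrt{\dim H_2}\}$.*

### 4.2. Split equality zero point problem

**Corollary 4.2.** *Let $C,D$ be the unit balls, and assume A1 and A3. Suppose that $T_ip=0$ and $S_iq=0$ for all $i$, where $Ap=Bq$ and $\|p\|,\|q\|\le1/2$. Then a deterministic protocol finds $x,y$ with*
$$\|Ax-By\|\le\varepsilon,\qquad\max_i\{\|T_ix\|,\|S_iy\|\}\le2\varepsilon$$
*in $O(\min\{\varepsilon^{-1},d\log(1/\varepsilon)\})$ exchanges. If A4 also holds, a randomized protocol does so with probability at least $2/3$ in $O(\min\{\varepsilon^{-1},\sqrt d\log(1/\varepsilon)\})$ exchanges.*

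*Proof.* Pseudomonotonicity gives A2. Apply Theorems 3.4, 3.5 and 3.8, and then (8). Algorithm 2 is needed only when $d\le\varepsilon^{-2}$, in which case $\log(d/\varepsilon)=O(\log(1/\varepsilon))$. $\square$

## 5. Examples

The following examples show that A4 covers the usual nonmonotone models.

**Example 5.1.** Let $Tx=\lambda(x)T_0x$, where $T_0$ is monotone and $0<a\le\lambda\le b$ on $C$. Then
$$\langle Ty,x-y\rangle\le\frac{\lambda(y)}{\lambda(x)}\langle Tx,x-y\rangle,$$
so $T$ is $(b/a)$-pseudomonotone. The agent need not know $\lambda$ or $T_0$. In particular, the test mapping $(\frac32-\|x\|)x$ of [2] has $\kappa=3$ on the unit ball.

**Example 5.2.** Let $T=\nabla h$ with $h=f/g$, where $f\ge0$ is convex, $g$ is concave, both are continuously differentiable, and $0<a\le g\le b$. Convexity of $f-h(y)g$ and of $f-h(x)g$ gives
$$\langle Ty,x-y\rangle\le\frac{g(x)}{g(y)}\big(h(x)-h(y)\big)\le\frac{g(x)^2}{g(y)^2}\langle Tx,x-y\rangle.$$
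Thus we may take $\kappa=(b/a)^2$.

## 6. Conclusions

For bounded constraint sets, Hölder continuous mappings and polynomially many evaluations, we have determined the deterministic number of exchanges for pseudomonotone split equality problems up to logarithmic factors. Two quadratic separations follow. In high dimension, pseudomonotonicity reduces the count from $\varepsilon^{-2}$ to $\varepsilon^{-1}$. Under A4 and at accuracy $1/d$, randomization reduces it from about $d$ to about $\sqrt d$.

We have not optimized the polynomial evaluation bounds. It remains open whether the randomized $\sqrt d$ bound holds with polynomially many evaluations when A4 is dropped.
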